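\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1.08in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\hg}{\hat{\mathbf{g}}}

\title{Proving the Acceleration of ExtraFW\\ with a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
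ExtraFW is a parameter-free Frank Wolfe (FW) method due to Li, Wang, Giannakis and Zhao. Their main theorem improves its $\cO(\frac1k)$ rate to $\cO(\frac{1}{k^2})$ when the constraint is an active $\ell_2$ norm ball. This work derives that theorem from two elementary lemmas. The first shows that one potential function grows at most linearly, and stops growing once the FW subproblems have quadratic growth. The second bounds how long this takes. Neither estimate sequences nor rates for the distances between subproblem solutions are needed. The resulting bound is explicit, matches the original in its dependence on the problem parameters, and uses the objective only on the feasible set. The same potential gives the accelerated rates on $\ell_1$ and $n$-support norm balls.
\end{abstract}

\section{Introduction}

Consider the constrained problem
\begin{align}\label{eq.prob}
	\min_{\bx\in\X} f(\bx)
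\end{align}
with a smooth convex objective $f$ and a compact convex set $\X\subset\mathbb{R}^d$, and fix a solution $\bx^*$. The Frank Wolfe (FW) algorithm \citep{frank1956,jaggi2013} accesses $\X$ only by minimizing linear functions, which is attractive when projections are costly. Its error after $k$ iterations is $\cO(\frac1k)$, and no method of this type does better on all instances \citep{lan2013}. Faster rates therefore call for additional structure. They can be grouped by what the algorithm must know about the instance.

\textit{Faster rates with problem information.} With line search or a known smoothness constant, FW on a strongly convex set converges linearly if the gradient stays away from zero \citep{levitin1966,dunn1979}, and at rate $\cO(\frac1{k^2})$ if $f$ is strongly convex \citep{garber2015}. The latter rate is tight for FW \citep{halbey2026}, although other methods based on linear minimization reach $\cO(\frac1{k^4})$ \citep{pokutta2026}.

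\textit{Faster rates without parameters.} With preset step sizes, momentum yields $\cO(\frac{\ln k}{k^2})$ on an active $\ell_2$ norm ball \citep{li2020}. \citet[Theorem 2]{li2021} removed the logarithm by introducing ExtraFW, which solves two linear subproblems per iteration. Rates of order $\frac{1}{k^2}$ on strongly convex sets, with gradients bounded away from zero, are also available for primal averaging \citep{kerdreux2021} and for FW itself \citep{wirth2023}. Those results concern other iterations, and the original proof is the only one we know of for the acceleration of ExtraFW.

That proof takes eleven lemmas. It obtains the $\cO(\frac1k)$ rate from two estimate sequences, and extends $f$ beyond $\X$ to derive convergence rates for the gradients and for their averages. It then perturbs the closed-form solution of the subproblem twice, to show that the two solutions found in iteration $k$ are $\cO(\frac{1}{k^3})$ apart. A second induction accumulates the remaining errors. The present work retains the plan of using the slow rate to enter a fast phase. In that phase, however, the errors need not be estimated, because they are cancelled by a term that the original proof discards.

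\textit{Origins of the technique.} The way convexity is applied to averaged iterates below is the anytime online-to-batch conversion \citep{nesterov2015,cutkosky2019}. Cancelling a prediction error against a strongly convex regularizer is the mechanism of Mirror-Prox and of optimistic online learning \citep{nemirovski2004,rakhlin2013}, and the two ideas together accelerate projection based methods \citep{kavis2019,joulani2020}. For FW, the closest analysis is that of \citet{martinez2026}, who combine them to prove an $\cO(\frac1k)$ rate for an optimistic variant. The observation that a curved constraint set can stand in for strong convexity comes from the study of follow-the-leader \citep{huang2017,molinaro2020}. Every inequality borrowed from these works is proved here.

This work contributes the following.
\begin{itemize}
	\item A single potential inequality (Lemma \ref{lemma.potential}) gives both the general and the accelerated rate of ExtraFW. It holds for any norm, any compact convex set, and any way of breaking ties in the subproblems.
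	\item One feasible trial step (Lemma \ref{lemma.slope}) replaces the convergence analysis of the gradients. This completes the proof of the main theorem of \citet{li2021}, with explicit constants and without extending the domain of $f$ (Theorem \ref{thm.acc}).
	\item The companion results for $\ell_1$ and $n$-support norm balls follow from the same potential (Theorems \ref{thm.l1} and \ref{thm.nsupp}).
\end{itemize}

\textbf{Notation.} Vectors are set in bold. We write $\|\cdot\|$ for a fixed norm, $\|\cdot\|_*$ for its dual, and $a\wedge b$ for the smaller of $a$ and $b$.

\section{Preliminaries}

The following conditions, with $L,D>0$, are those of \citet{li2021}. They are in force in every statement below.

\begin{assumption}\label{as.1}
(Smoothness.) All $\bx,\by\in\X$ satisfy $\|\nabla f(\bx)-\nabla f(\by)\|_*\le L\|\bx-\by\|$.
\end{assumption}
\begin{assumption}\label{as.2}
(Convexity.) All $\bx,\by\in\X$ satisfy $f(\by)\ge f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle$.
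\end{assumption}
\begin{assumption}\label{as.3}
(Feasible Set.) $\X$ is compact and convex, and $\|\bx-\by\|\le D$ for all $\bx,\by\in\X$.
\end{assumption}

Two textbook consequences will be used. For all $\bx,\by\in\X$,
\begin{align}
	f(\by)&\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2, \label{eq.smooth}\\
	0&\le\langle\nabla f(\bx^*),\bx-\bx^*\rangle. \label{eq.opt}
\end{align}

\textbf{ExtraFW recap.} Alg.~\ref{alg.exfw} maintains a weighted average $\bg_k$ of past gradients. It predicts the next average from the gradient at $\by_k$, and moves toward the solution of the predicted subproblem. It then corrects the average using the gradient at the new iterate. If a subproblem has several solutions, any one may be returned.

\begin{algorithm}[t]
\caption{ExtraFW \citep{li2021}}\label{alg.exfw}
\begin{algorithmic}[1]
	\State \textbf{Initialize:} $\bx_0\in\X$, $\bv_0=\bx_0$, $\bg_0=\mathbf{0}$; step sizes $\delta_k=\frac{2}{k+3}$
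	\For{$k=0,1,\dots$}
		\State $\by_k=(1-\delta_k)\bx_k+\delta_k\bv_k$
		\State $\hg_{k+1}=(1-\delta_k)\bg_k+\delta_k\nabla f(\by_k)$
		\State $\hv_{k+1}\in\argmin_{\bv\in\X}\langle\hg_{k+1},\bv\rangle$
		\State $\bx_{k+1}=(1-\delta_k)\bx_k+\delta_k\hv_{k+1}$
		\State $\bg_{k+1}=(1-\delta_k)\bg_k+\delta_k\nabla f(\bx_{k+1})$
		\State $\bv_{k+1}\in\argmin_{\bv\in\X}\langle\bg_{k+1},\bv\rangle$
	\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of ExtraFW}

This section defines the potential and derives the two rates from it. Appendices \ref{apdx.general} and \ref{apdx.acc} contain the entire proof of the main theorem.

\subsection{Potential Design}

It is convenient to replace averages by sums. Let
\begin{align*}
	h_k:=f(\bx_k)-f(\bx^*),\qquad A_k:=\frac{(k+1)(k+2)}{2},\qquad \bs_k:=A_k\bg_k .
\end{align*}
Since $(1-\delta_k)A_{k+1}=A_k$ and $\delta_kA_{k+1}=k+2$, Lines 6 and 7 of Alg.~\ref{alg.exfw} become
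\begin{align}\label{eq.sums}
	A_{k+1}\bx_{k+1}=A_k\bx_k+(k+2)\hv_{k+1},\qquad
	\bs_{k+1}=\bs_k+(k+2)\nabla f(\bx_{k+1}).
\end{align}
Define the residual $r_k$ of the $k$th corrected subproblem and the potential $E_k$ by
\begin{align*}
	r_k(\bx):=\langle\bs_k,\bx-\bv_k\rangle,\qquad E_k:=A_kh_k+r_k(\bx^*).
\end{align*}
The choice of $\bv_k$ makes $r_k$ nonnegative on $\X$. Hence $A_kh_k\le E_k$, while $E_0=h_0$. An $\cO(\frac1{k^2})$ rate thus follows as soon as $E_k$ is bounded.

\subsection{Convergence of ExtraFW}\label{sec.general}

Whether the potential can increase depends on the following property.

\begin{definition}
(QG.) Quadratic growth holds at iteration $k$ if $r_k(\bx)\ge 2L\|\bx-\bv_k\|^2$ for all $\bx\in\X$.
\end{definition}

\begin{lemma}\label{lemma.potential}
For every $k\ge0$, we have $E_{k+1}\le E_k+2LD^2$. If QG holds at both $k$ and $k+1$, then $E_{k+1}\le E_k$.
\end{lemma}

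Both claims come from the inequality $E_{k+1}-E_k\le r_{k+1}(\hv_{k+1})-r_k(\hv_{k+1})$. The first residual is the cost of an inexact prediction, and QG forces it to be no larger than the second. Summing Lemma \ref{lemma.potential} gives the next theorem.

\begin{theorem}\label{thm.general}
Under Assumptions \ref{as.1} -- \ref{as.3}, Alg.~\ref{alg.exfw} satisfies
\begin{align}\label{eq.slow}
	f(\bx_k)-f(\bx^*)\le\frac{2h_0+4LD^2k}{(k+1)(k+2)},\quad\forall k\ge0 .
\end{align}
If QG holds at every iteration from some integer $T\ge0$ onward, then
\begin{align}\label{eq.fast}
	f(\bx_k)-f(\bx^*)\le\frac{2h_0+4LD^2\,(k\wedge T)}{(k+1)(k+2)},\quad\forall k\ge0 .
\end{align}
\end{theorem}

The bound \eqref{eq.slow} is the general $\cO(\frac{LD^2}{k})$ rate of \citet[Theorem 1]{li2021}. For acceleration, it remains to verify QG.

\subsection{Acceleration of ExtraFW}\label{sec.acc}

A linear function has quadratic growth over a ball once it is steep enough. The steepness comes from the same hypothesis as in the original theorem.

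\begin{assumption}\label{as.4}
(Active Constraint.) There is $G>0$ with $\|\nabla f(\bx^*)\|_2\ge G$.
\end{assumption}

The next lemma transfers a positive slope from $\nabla f(\bx^*)$ to $\bs_k$. It uses only the slow rate \eqref{eq.slow}, and does not depend on the shape of $\X$.

\begin{lemma}\label{lemma.slope}
Let $\bu\in\X$ satisfy $\Delta:=\langle\nabla f(\bx^*),\bu-\bx^*\rangle>0$. Then
\begin{align*}
	\langle\bs_k,\bu-\bx^*\rangle\ge2LD^2\quad\text{whenever}\quad \sqrt{k}\ge\frac{2h_0+11LD^2}{\Delta}.
\end{align*}
\end{lemma}

\textbf{$\ell_2$ norm ball constraint.} On a Euclidean ball, QG holds whenever $\|\bs_k\|_2\ge2LD$. Lemma \ref{lemma.slope} supplies this bound when $\bu$ is the point opposite to $\bx^*$, and the main theorem follows.

\begin{theorem}\label{thm.acc}
Let $\X=\{\bx:\|\bx\|_2\le\frac D2\}$, and let Assumptions \ref{as.1} -- \ref{as.4} hold in the $\ell_2$ norm. With $T:=\big\lceil(2+12LD/G)^2\big\rceil$, Alg.~\ref{alg.exfw} satisfies, for all $k\ge1$,
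\begin{align}\label{eq.main}
	f(\bx_k)-f(\bx^*)\le 4\bigg(\frac{LD^2}{k}\wedge\frac{LD^2T}{k^2}\bigg)+\frac{2\big[f(\bx_0)-f(\bx^*)\big]}{(k+1)(k+2)} .
\end{align}
\end{theorem}

This is Theorem 2 of \citet{li2021} with its constants written out. The number $T$ depends only on $L$, $G$ and $D$, and its order $1+L^2D^2/G^2$ matches the original proof. The last term of \eqref{eq.main} appears unchanged in that proof, where it is absorbed into the $\cO(\cdot)$ notation. It cannot be removed. Indeed, a nonconstant linear $f$ admits every $L>0$, and gives $\hv_k=\bx^*$ for all $k\ge1$, so that $h_k=h_0/A_k$ by \eqref{eq.sums}.

To see where the two proofs part, note the identity
\begin{align*}
	r_{k+1}(\hv_{k+1})-r_k(\hv_{k+1})=(k+2)\langle\nabla f(\bx_{k+1}),\hv_{k+1}-\bv_{k+1}\rangle-r_k(\bv_{k+1}).
\end{align*}
In the present notation, \citet[Lemma 11]{li2021} drop the last term and apply the Cauchy--Schwarz inequality to the rest. Their $\cO(\frac1{k^3})$ bound on $\|\hv_{k+1}-\bv_{k+1}\|_2$ then serves to make the errors summable. Under QG, the two terms taken together are nonpositive.

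\textbf{$\ell_1$ norm ball constraint.} Suppose that $\nabla f(\bx^*)$ has a unique entry of largest magnitude. Applying Lemma \ref{lemma.slope} to the vertices of the ball gives QG, and hence \eqref{eq.fast}. Theorem \ref{thm.l1} in Appendix \ref{apdx.l1} states this for general polytopes, including the simplex.

\textbf{$n$-support norm ball constraint.} Here the role of $\|\bs_k\|_2$ is taken by the gap between the $n$th and $(n+1)$st largest magnitudes among the entries of $\bs_k$. If $\nabla f(\bx^*)$ has a positive gap, then \eqref{eq.fast} holds again; see Theorem \ref{thm.nsupp} in Appendix \ref{apdx.nsupp}.

\section{Conclusions}

The rates of ExtraFW are governed by one potential, which increases by at most $2LD^2$ per iteration and is nonincreasing under quadratic growth of the subproblems. On an active $\ell_2$ norm ball, quadratic growth sets in after $\cO(1+L^2D^2/G^2)$ iterations. These two facts prove the acceleration theorem of \citet{li2021}. For their other constraint sets, only the verification of quadratic growth changes.

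\appendix

\section{Proofs for Section \ref{sec.general}}\label{apdx.general}

\subsection{Proof of Lemma \ref{lemma.potential}}
\begin{proof}
Write $\hv:=\hv_{k+1}$. Convexity at $\bx_{k+1}$, followed by \eqref{eq.sums}, gives
\begin{align*}
	A_{k+1}h_{k+1}-A_kh_k
	&=A_k\big[f(\bx_{k+1})-f(\bx_k)\big]+(k+2)\big[f(\bx_{k+1})-f(\bx^*)\big]\\
	&\le\big\langle\nabla f(\bx_{k+1}),\,A_{k+1}\bx_{k+1}-A_k\bx_k-(k+2)\bx^*\big\rangle\\
	&=\langle\bs_{k+1}-\bs_k,\hv-\bx^*\rangle .
\end{align*}
Since $\langle\bs_j,\hv-\bx^*\rangle=r_j(\hv)-r_j(\bx^*)$ for every $j$, this says
\begin{align}\label{eq.step}
	E_{k+1}-E_k\le r_{k+1}(\hv)-r_k(\hv).
\end{align}
The first residual satisfies
\begin{align}\label{eq.error}
	r_{k+1}(\hv)
	&\stackrel{\text{(a)}}{\le}A_{k+1}\langle\bg_{k+1}-\hg_{k+1},\hv-\bv_{k+1}\rangle\nonumber\\
	&=(k+2)\langle\nabla f(\bx_{k+1})-\nabla f(\by_k),\hv-\bv_{k+1}\rangle
	\stackrel{\text{(b)}}{\le}2L\,\|\hv-\bv_k\|\,\|\hv-\bv_{k+1}\| .
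\end{align}
Here (a) holds because $\hv$ minimizes $\langle\hg_{k+1},\cdot\rangle$ over $\X$. Step (b) uses Assumption \ref{as.1} together with $\bx_{k+1}-\by_k=\delta_k(\hv-\bv_k)$ and $(k+2)\delta_k\le2$.

As $r_k(\hv)\ge0$, the bounds \eqref{eq.step} and \eqref{eq.error} give $E_{k+1}-E_k\le2LD^2$. If QG holds at $k$ and $k+1$, then \eqref{eq.error} also gives
\begin{align*}
	r_{k+1}(\hv)\le L\|\hv-\bv_k\|^2+L\|\hv-\bv_{k+1}\|^2\le\tfrac12r_k(\hv)+\tfrac12r_{k+1}(\hv).
\end{align*}
Thus $r_{k+1}(\hv)\le r_k(\hv)$, and \eqref{eq.step} yields $E_{k+1}\le E_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.general}}
\begin{proof}
By Lemma \ref{lemma.potential}, $A_kh_k\le E_k\le h_0+2LD^2k$. If QG holds from $T$ onward, then $E_k\le E_T\le h_0+2LD^2T$ for $k\ge T$. Dividing by $A_k$ gives \eqref{eq.slow} and \eqref{eq.fast}.
\end{proof}

\section{Proof of Theorem \ref{thm.acc}}\label{apdx.acc}

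We begin with Lemma \ref{lemma.slope}. Its proof adapts the trial step of \citet[proof of Theorem 2.1.5]{nesterov2004}, directing it toward $\bu$ so that it stays in $\X$.

\begin{proof}[Proof of Lemma \ref{lemma.slope}]
Fix $k$ as in the statement, so that $k\ge1$, and let $t:=1/\sqrt{k+3}\le\frac12$. For $1\le\tau\le k$, the point $\bw:=(1-t)\bx_\tau+t\bu$ lies in $\X$, and
\begin{align*}
	t\Delta\stackrel{\text{(a)}}{\le}\langle\nabla f(\bx^*),\bw-\bx^*\rangle
	\stackrel{\text{(b)}}{\le}f(\bw)-f(\bx^*)
	\stackrel{\text{(c)}}{\le}h_\tau+t\langle\nabla f(\bx_\tau),\bu-\bx^*\rangle+\tfrac12LD^2t^2 .
\end{align*}
Here (a) is \eqref{eq.opt} at $\bx_\tau$, and (b) is convexity. Step (c) combines \eqref{eq.smooth} with $\langle\nabla f(\bx_\tau),\bx^*-\bx_\tau\rangle\le-h_\tau\le0$.

Multiply by $\tau+1$ and sum over $\tau=1,\dots,k$. The weights add up to $\frac{k(k+3)}{2}=\frac{k}{2t^2}$, and the weighted gradients add up to $\bs_k$. Moreover, $(\tau+1)h_\tau\le h_0+4LD^2$ by \eqref{eq.slow}. Therefore
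\begin{align*}
	\frac{k\Delta}{2t}\le k(h_0+4LD^2)+t\langle\bs_k,\bu-\bx^*\rangle+\frac{kLD^2}{4}.
\end{align*}
Rearranging, and using $\frac{\Delta}{t}\ge2h_0+11LD^2$ and $\frac{k}{2t}\ge1$, we obtain
\[
	\langle\bs_k,\bu-\bx^*\rangle\ge\frac{k}{2t}\Big(\frac{\Delta}{t}-2h_0-\frac{17}{2}LD^2\Big)\ge2LD^2 .\qedhere
\]
\end{proof}

The curvature of the ball enters through the classical scaling inequality; see, e.g., \citet{kerdreux2021}. We use it in the following form, which is verified by expanding the square:
\begin{align}\label{eq.ball}
	\|\bx-\bv\|_2^2\le2\langle\bv,\bv-\bx\rangle\quad\text{whenever}\quad\|\bx\|_2\le\|\bv\|_2 .
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.acc}]
By \eqref{eq.opt}, $\bx^*$ minimizes $\langle\nabla f(\bx^*),\cdot\rangle$ over the ball. Let $\bu$ maximize it. Then $\Delta=D\|\nabla f(\bx^*)\|_2\ge DG$, and \eqref{eq.smooth} gives $h_0\le\Delta+\frac12LD^2$. Hence
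\begin{align*}
	\frac{2h_0+11LD^2}{\Delta}\le2+\frac{12LD}{G}\le\sqrt T .
\end{align*}
Let $k\ge T$. Lemma \ref{lemma.slope} and $\|\bu-\bx^*\|_2\le D$ give $\|\bs_k\|_2\ge2LD$. In particular $\bv_k=-\frac D2\bs_k/\|\bs_k\|_2$, so \eqref{eq.ball} shows that every $\bx\in\X$ satisfies
\begin{align*}
	r_k(\bx)=\frac{2\|\bs_k\|_2}{D}\langle\bv_k,\bv_k-\bx\rangle\ge2L\|\bx-\bv_k\|_2^2 .
\end{align*}
Thus QG holds from $T$ onward. Theorem \ref{thm.general} gives \eqref{eq.fast}, which implies \eqref{eq.main}.
\end{proof}

\section{Other Constraints}

This appendix recovers Theorems 3 and 4 of \citet{li2021}. It is not needed for Theorem \ref{thm.acc}.

\subsection{$\ell_1$ norm ball}\label{apdx.l1}

\begin{theorem}\label{thm.l1}
Let $\X$ be a polytope with at least two vertices, and suppose that $\bx^*$ is the only minimizer of $\langle\nabla f(\bx^*),\cdot\rangle$ over $\X$. Let $\Delta_0>0$ be the least value of $\langle\nabla f(\bx^*),\bu-\bx^*\rangle$ over the vertices $\bu\ne\bx^*$. Then \eqref{eq.fast} holds with $T=\lceil(2h_0+11LD^2)^2/\Delta_0^2\rceil$.
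\end{theorem}
\begin{proof}
Let $k\ge T$. The concave function $\bx\mapsto\langle\bs_k,\bx-\bx^*\rangle-2L\|\bx-\bx^*\|^2$ vanishes at $\bx^*$, and is nonnegative at every other vertex by Lemma \ref{lemma.slope}. It is therefore nonnegative on $\X$. Since $\langle\bs_k,\bv_k-\bx^*\rangle\le0$, this forces $\bv_k=\bx^*$. The nonnegativity is then exactly QG, and Theorem \ref{thm.general} applies.
\end{proof}

On an $\ell_1$ norm ball with $d\ge2$, the hypothesis holds if $\nabla f(\bx^*)$ has a unique entry of largest magnitude. (For $d=1$, an active constraint is covered by Theorem \ref{thm.acc}.) On a simplex, it holds if $\nabla f(\bx^*)$ has a unique smallest entry. In both cases the linear function has a single minimizer, which is $\bx^*$ by \eqref{eq.opt}.

\subsection{$n$-support norm ball}\label{apdx.nsupp}

Let $1\le n<d$ and $\X=\mathrm{conv}\{\bx:\|\bx\|_0\le n,\ \|\bx\|_2\le R\}$, where $\|\bx\|_0$ counts nonzero entries. We work in the $\ell_2$ norm, with $D=2R$. Let $\gamma(\bs)$ be the $n$th largest of $|s_1|,\dots,|s_d|$ minus the $(n+1)$st largest. Each of these order statistics is $1$-Lipschitz, so $\gamma$ is $2$-Lipschitz. It is also positively homogeneous.

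\begin{theorem}\label{thm.nsupp}
If $\lambda:=\gamma(\nabla f(\bx^*))>0$, then \eqref{eq.fast} holds on the $n$-support norm ball with $T=\lceil(2LD+C)^2/\lambda^2\rceil$, where $C:=L\sqrt{8D(h_0+4LD^2)/\lambda}$.
\end{theorem}
\begin{proof}
Consider any $\bs$ with $\gamma(\bs)>0$. Let $S$ index its $n$ entries of largest magnitude, let $\bs_S$ be $\bs$ with all other entries set to zero, and put $\bv:=-R\,\bs_S/\|\bs_S\|_2\in\X$. The vector $\bs':=\bs+\gamma(\bs)\bv/R$ arises by multiplying the entries in $S$ by $1-\gamma(\bs)/\|\bs_S\|_2\ge0$. This lowers each of their magnitudes by at most $\gamma(\bs)$, so they remain $n$ largest ones. Consequently $\langle\bs',\bx\rangle\ge-R\|\bs'_S\|_2=\langle\bs',\bv\rangle$ for every $n$-sparse $\bx$ with $\|\bx\|_2\le R$, and hence for every $\bx\in\X$. Together with \eqref{eq.ball}, this gives
\begin{align}\label{eq.nsupp}
	\langle\bs,\bx-\bv\rangle\ge\frac{\gamma(\bs)}{R}\langle\bv,\bv-\bx\rangle\ge\frac{\gamma(\bs)}{D}\|\bx-\bv\|_2^2,\quad\forall\bx\in\X .
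\end{align}
In particular, $\bv$ is the only minimizer of $\langle\bs,\cdot\rangle$ over $\X$, and QG holds at $k$ whenever $\gamma(\bs_k)\ge2LD$.

For $\bs=\nabla f(\bx^*)$ we have $\bv=\bx^*$ by \eqref{eq.opt}, so convexity and \eqref{eq.nsupp} give $\|\bx_\tau-\bx^*\|_2^2\le Dh_\tau/\lambda$. Let $W:=\sum_{\tau=1}^k(\tau+1)=\frac{k(k+3)}{2}$. Assumption \ref{as.1}, the Cauchy--Schwarz inequality, and the bound $(\tau+1)h_\tau\le h_0+4LD^2$ from \eqref{eq.slow} yield
\begin{align*}
	\|\bs_k-W\nabla f(\bx^*)\|_2\le L\sum_{\tau=1}^k(\tau+1)\|\bx_\tau-\bx^*\|_2
	\le L\sqrt{\frac{WkD(h_0+4LD^2)}{\lambda}}=\frac{Ck\sqrt{k+3}}{4}.
\end{align*}
For $k\ge T\ge1$, it follows that
\begin{align*}
	\gamma(\bs_k)\ge W\lambda-\frac{Ck\sqrt{k+3}}{2}=\frac{k\sqrt{k+3}}{2}\big(\lambda\sqrt{k+3}-C\big)\ge2LD .
\end{align*}
Thus QG holds from $T$ onward, and Theorem \ref{thm.general} applies.
\end{proof}

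\end{document}
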